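# The Exact Cost of Deterministic Adversarial Prediction for General Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial prediction uses convex optimization to find the randomized classifier with the least worst-case loss over all label distributions that match the training moments. We determine how closely an efficient algorithm can approach the best *deterministic* classifier in the same game. For every loss matrix, we give a prediction scheme whose approximation factor equals the largest possible ratio between the deterministic and randomized game values. We prove that every smaller factor is NP-hard, even when the game has a deterministic minimax strategy. The factor is 2 for the zero-one, absolute, and squared losses, and can approach $k$ for a general $k$-class loss. For classification with abstention at cost $\alpha\le\frac12$, it is $1/(1-J\alpha(1-\alpha)^J)$, where $J=\lfloor1/\alpha\rfloor$. At $\alpha=\frac12$ this is $4/3$, whereas the existing prediction rule can lose a factor of $3/2$.

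## 1. Introduction

A classifier that will be published or audited usually has to assign one fixed label to each input. Minimax methods do not naturally produce such classifiers, since an optimal strategy in a game is generally randomized.

The adversarial prediction framework of Fathony et al. (2018) is an example. Its predictor plays against an adversary that may choose any conditional label distribution with the same feature moments as the training data. The dual of this game is risk minimization with a convex surrogate, and the game value bounds the predictor's loss under every admissible distribution. For tasks that need a single label, Fathony et al. propose maximizing either the potential or the predicted probability. With an abstain option, the second scheme predicts a label when the two largest potentials differ by at least $\frac12$.

The minimax guarantee does not survive this rounding. One could hope to do better with another rule, or by abandoning the surrogate and optimizing the worst-case loss of a deterministic predictor directly. We determine exactly how much these changes can gain in polynomial time, for every loss matrix.

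### 1.1 Contributions of the Paper

Let $\rho(L)$ be the supremum of the ratio between the deterministic and randomized game values for the loss matrix $L$. We prove the following.

1. A prediction scheme with one data-dependent parameter loses at most the factor $\rho(L)$ (Section 4).
2. Unless P = NP, no polynomial-time algorithm approximates the best deterministic predictor within a smaller factor. The algorithm may output any labeling of the inputs, and may be promised that randomization is unnecessary (Section 5).
3. We have $\rho(L)>1$ unless one prediction dominates all others, and $\rho(L)$ takes the values below (Section 6).

| Loss | Optimal factor | Comparison |
|---|---|---|
| Zero-one, absolute, any distance | $2$ | attained by maximizing the potential |
| Squared | $2$ | attained by rounding the predicted mean |
| Abstention, $\alpha=\frac12$ | $4/3$ | existing rule loses at least $3/2$ |
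| Abstention, $\alpha\to0$ | tends to $e/(e-1)$ | existing rule loses at least $2-\alpha$ |
| Supremum over $k\times k$ losses | $k$ | attained by maximizing the probability |

### 1.2 Paper Organization

Section 2 defines the game and reviews earlier work. Section 3 gives the dual of the deterministic problem. Sections 4 and 5 prove the matching upper and lower bounds, and Section 6 evaluates them for particular losses.

## 2. Preliminaries and Related Works

### 2.1 General Multiclass Classification

There are $k\ge2$ labels and $l$ possible predictions. The loss matrix $L$ is rational, with distinct rows $L_a\in[0,1]^k$; rescaling it does not affect our ratios. We write $\Delta_k$ for the probability simplex, $e_z$ for a coordinate vector, and $s_+=\max(s,0)$.

We call $L$ *trivial* if one row is entrywise at most every other row. A row $a$ is *exposed* if it uniquely minimizes $L_a\cdot q$ at some $q\in\Delta_k$ with full support, and such a $q$ can be chosen rational. Points with a unique minimizer are dense in $\Delta_k$, so a loss with only one exposed row is trivial. A nontrivial loss therefore has two exposed rows, and at least one of them is not a constant vector.

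### 2.2 The Adversarial Prediction Game

**Definition 1.** An *instance* $I$ is a list of examples $i\in[n]$. Each has a rational weight $\mu_i\ge0$, a label $y_i$, and a feature matrix $\phi_i\in\mathbb Q^{k\times m}$ whose $z$-th row is $\phi(x_i,z)$. The weights sum to one. The adversary chooses from
$$\Xi=\Big\{(q_i)\in\Delta_k^n:\ \sum_i\mu_i\,\phi_i^\top(q_i-e_{y_i})\ge0\Big\}.$$
A predictor $p=(p_i)\in\Delta_l^n$ has worst-case loss
$$W(p)=\max_{q\in\Xi}\sum_i\mu_i\,p_i^\top Lq_i .$$
The *randomized value* $V(I)$ is the minimum of $W$ over all predictors. The *deterministic value* $D(I)$ is its minimum over deterministic predictors $h\in[l]^n$. We define $\rho(L)$ as the least $\rho\ge1$ such that $D(I)\le\rho V(I)$ for all $I$.

An instance is *exact* if its features occur in opposite pairs, so that its constraints are equalities. Exact instances are the games of Fathony et al. (2018), with weights representing repeated examples. Inequalities are only a convenience: Lemma 3 shows that they do not change $\rho(L)$.

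The most probable prediction under $p_i$ has probability at least $1/l$. Choosing it multiplies the loss at each label by at most $l$, so $\rho(L)\le l$.

### 2.3 Related Methods

**Minimax classification.** The game goes back to the robust Bayes principle of Grünwald and Dawid (2004). Versions of it were developed by Asif et al. (2015), Balsubramani and Freund (2015), Farnia and Tse (2016), and Mazuelas et al. (2023). The factor 2 for rounding under the zero-one loss is well known, and Mazuelas et al. use it for deterministic minimax classifiers. We know of no earlier hardness result for the deterministic game.

Nowak-Vila et al. (2020) and Cao et al. (2025) analyze deterministic decoding through excess risk bounds, and the latter use the factor $l$ above. Cotter et al. (2019) derandomize classifiers with respect to given aggregate metrics. These works evaluate the classifier on a fixed distribution. Here the adversary responds to the final labeling.

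**Robust combinatorial optimization.** The closest problem we know is min-max representatives selection, for which rounding algorithms and inapproximability results are available (Deineko and Woeginger, 2013; Kasperski et al., 2015). There the adversary chooses from an explicit list of arbitrary cost vectors. In our problem all costs come from one fixed loss matrix, and the adversary is described by moments.

**Techniques.** Raghavendra (2008) converted integrality gaps into hardness for constraint satisfaction, assuming the Unique Games Conjecture. Raghavendra and Steurer (2009) attained those gaps by solving a smaller instance built from the relaxed solution. Our two general theorems follow this pattern, but need only P ≠ NP. Lemma 5 adapts the sum-and-difference gadget and tensor amplification that Bhaskara and Vijayaraghavan (2011) used for matrix norms. The geometric distribution in Theorem 9 resembles the one used for ski rental (Karlin et al., 1994).

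## 3. Deterministic Adversarial Prediction Formulation

For a potential vector $f\in\mathbb R^k$, define
$$AL(f,y)=\min_{p\in\Delta_l}\max_z\,(L^\top p+f)_z-f_y,\qquad DL(f,y)=\min_{a\in[l]}\max_z\,(L_{az}+f_z)-f_y .$$
The first is the adversarial surrogate loss. The second is its nonconvex deterministic counterpart.

**Theorem 2.** *For every instance,*
$$V(I)=\min_{\theta\ge0}\sum_i\mu_i\,AL(\phi_i\theta,y_i),\qquad D(I)=\min_{\theta\ge0}\sum_i\mu_i\,DL(\phi_i\theta,y_i).$$

**Proof.** The set $\Xi$ contains the training labels, so linear programming duality gives
$$W(p)=\min_{\theta\ge0}\sum_i\mu_i\Big[\max_z\,(L^\top p_i+\phi_i\theta)_z-(\phi_i\theta)_{y_i}\Big].\tag{1}$$
Minimize over randomized or deterministic predictors, and exchange the two minima. ∎

The first identity is the dual formulation of Fathony et al. (2018). We call the two sums the $AL$ risk and the $DL$ risk. The proof also shows that optimal predictors can treat examples with identical features identically. We often specify an instance by giving its potentials as linear functions of the parameters. For an exact instance, the parameters may have either sign.

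Let $P(f,y)=\max_zf_z-f_y$. The following properties are immediate from the definitions.

- **(P1)** Both losses are invariant under adding a constant to $f$, and are 1-Lipschitz in $\|f\|_1$.
- **(P2)** $P\le AL\le DL\le P+1$.
- **(P3)** $AL$ is convex in $f$, and $\sum_yq_y\,AL(f,y)\ge\min_aL_a\cdot q$ for all $q\in\Delta_k$.

### 3.1 Feature Representations

In the *multiclass representation*, each class has its own unrestricted weight vector and $f_z=w_z\cdot x$. This representation can simulate every instance.

**Lemma 3.** *Given an instance $I$ and a rational $\eta\in(0,1)$, one can construct in polynomial time an exact instance $I'$ in the multiclass representation such that*
$$(1-\eta)D(I)\le D(I')\le(1-\eta)D(I)+\eta,$$
*and the same inequalities hold for $V$.*

**Proof.** Let $F\ge1$ bound the absolute values of the features, and put $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\top/k$. The new inputs have $m$ blocks $x^r\in\mathbb R^k$. Their potentials are therefore $\sum_rU_rx^r$, for arbitrary $k\times k$ matrices $U_r$.

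Example $i$ keeps its label, receives weight $(1-\eta)\mu_i$, and has $x^r=\Pi\phi_i^r$, where $\phi_i^r$ is the $r$-th column of $\phi_i$. For each $r$ and each ordered pair $y\ne z$, add an example with label $y$, block $x^r=-M\Pi e_z$, and all other blocks zero. The added examples share weight $\eta$ equally, and $M=2Fmk(k-1)/\eta$.

For the upper bound, take $U_r=\theta_r\mathrm{Id}$ with $\theta\ge0$. Up to constants, the original examples have potentials $\phi_i\theta$. The added examples have $P=0$, so they contribute at most $\eta$ by (P2).

For the lower bound, fix any matrices $U_r$. For a given $r$, write
$$g^z=U_r\Pi e_z,\qquad b^z=g^z-(\min_yg^z_y)\mathbf 1\ge0,\qquad E_r=\sum_{y\ne z}b^z_y .$$
By (P2), the added examples contribute at least $2F\sum_rE_r$.

Since $\sum_zg^z=0$, we have $\sum_zb^z=\theta_r\mathbf 1$ for some $\theta_r\ge0$. It follows that $\sum_z\|b^z-\theta_re_z\|_1=2E_r$. Up to a constant, the potential of example $i$ is thus within $\ell_1$ distance $2F\sum_rE_r$ of $\phi_i\theta$. By (P1), the original examples contribute at least $(1-\eta)(D(I)-2F\sum_rE_r)$. Adding the two contributions proves the bound.

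The argument for $V$ is identical. ∎

## 4. Prediction Formulation

Our scheme replaces all the moment constraints with one of their consequences: the adversary cannot make the minimax predictor lose more than $V(I)$. Against this stronger adversary, the deterministic problem can be solved exactly.

**Algorithm 1.**

1. Compute $v=V(I)$ and a minimax predictor $p$ by linear programming. Put $\ell_i=L^\top p_i$.
2. Find $\lambda\ge0$ minimizing
$$G(\lambda)=\lambda v+\sum_i\mu_i\min_a\max_z\,(L_{az}-\lambda\ell_{iz}).$$
3. Predict $h_i\in\arg\min_a\max_z\,(L_{az}-\lambda\ell_{iz})$.

**Theorem 4.** *Algorithm 1 runs in polynomial time. Its output satisfies $W(h)\le D(I')$ for an instance $I'$ with one feature and $V(I')\le V(I)$. In particular,*
$$W(h)\le\rho(L)V(I)\le\rho(L)D(I).$$

**Proof.** Every $q\in\Xi$ satisfies $\sum_i\mu_i\ell_i\cdot q_i\le v$. Hence, for every deterministic $h$ and every $\lambda\ge0$,
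$$W(h)\le\lambda v+\sum_i\mu_i\max_z\,(L_{h_iz}-\lambda\ell_{iz}).\tag{2}$$
The output therefore has $W(h)\le\min_{\lambda\ge0}G(\lambda)$.

Let $q^*\in\Xi$ be a rational maximizer in the definition of $W(p)$. Form $I'$ from examples $(i,z)$ with weight $\mu_iq^*_{iz}$, label $z$, and the single feature column $-\ell_i$. Because $\sum_i\mu_i\ell_i\cdot q_i^*=v$, its $DL$ risk at $\lambda$ is $G(\lambda)$. Thus $D(I')=\min G$. Using $p_i$ in the definition of $AL$ gives $AL(-\ell_i,z)\le\ell_{iz}$, so $V(I')\le v$.

Finally, $G$ is nonnegative and piecewise linear. Each breakpoint is an intersection of two of the $lk$ lines belonging to one example. Step 2 only has to test zero and at most $n(lk)^2$ such points. ∎

Once $\lambda$ is chosen, step 3 converts the probabilistic prediction at any input into a single prediction in $O(lk)$ time.

## 5. Computational Lower Bound

We now turn any instance with $D>V$ into a hardness result. We split each example into many copies and add features that encode a Boolean formula. A satisfying assignment supplies fixed signs on the copies that work as well as private coin flips. If the formula is unsatisfiable, the added features cost more than they gain.

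### 5.1 Hiding a Sign Vector

We use the PCP theorem (Arora et al., 1998) in the following form. There are a constant $\gamma>0$ and a polynomial-time map from CNF formulas to formulas with three literals per clause. Satisfiable formulas remain satisfiable. Unsatisfiable formulas become formulas in which every assignment violates at least a $\gamma$ fraction of the clauses.

In this section, $\|u\|$ without a subscript denotes the *mean* absolute value of the entries of $u$.

**Lemma 5.** *Fix $\delta\in(0,1)$. Given a CNF formula, one can construct in polynomial time integer matrices $A$ and $B$ with equally many columns, where each column of $A$ sums to zero, such that:*

- *(a) if the formula is satisfiable, there is a $\xi$ for which all entries of $A\xi$ are $\pm1$ and $\|B\xi\|=1$;*
- *(b) otherwise, $\|A\xi\|\le\delta\|B\xi\|$ for every $\xi$.*

**Proof.** Apply the PCP theorem. Let $\xi$ consist of a real number $x_0$, a real number for each variable, and a real number $a_C$ for each clause $C$. A negated literal takes the negative of its variable's value. If the literals of $C$ have values $t_1,t_2,t_3$, put
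$$b_C=t_1+t_2+t_3-x_0-a_C .$$
For each clause, the vector $u=A\xi$ lists the six numbers $t_1,t_2,t_3,x_0,a_C,b_C$ and their negatives. The vector $B\xi$ lists $u_j+u_{j'}$ for all ordered pairs $(j,j')$. By sign symmetry, for independent uniform $j,j'$,
$$\|B\xi\|=\mathbb E\max(|u_j|,|u_{j'}|)=\|u\|+\tfrac12\,\mathbb E\big||u_j|-|u_{j'}|\big|.\tag{3}$$

If the formula is satisfiable, set $x_0=1$ and encode a satisfying assignment by $\pm1$. Then $t_1+t_2+t_3-x_0\in\{-2,0,2\}$, so $a_C$ and $b_C$ can both be signs. This gives (a).

Suppose it is unsatisfiable. If $u\ne0$, rescale $\xi$ so that $\|u\|=1$ and $x_0\ge0$. Call a variable true when its value is nonnegative. In a violated clause $t_1,t_2,t_3\le0$, and hence
$$|t_1|+|t_2|+|t_3|+|x_0|\le|a_C|+|b_C| .$$
These six magnitudes must differ from 1 by at least 2 in total. Thus $\mathbb E\big||u_j|-1\big|\ge\gamma/3$. Applying Jensen's inequality over $j'$ in (3) gives
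$$\|A\xi\|\le(1+\gamma/6)^{-1}\|B\xi\|.$$

To amplify the gap, suppose that $\|A\xi\|\le c\|B\xi\|$ and $\|A'\xi'\|\le c'\|B'\xi'\|$ for all $\xi,\xi'$. Applying the first inequality to columns and the second to rows gives, for every matrix $X$,
$$\|AXA'^\top\|\le c\,\|BXA'^\top\|\le cc'\,\|BXB'^\top\|.\tag{4}$$
The constants therefore multiply under tensor products. Replace $A,B$ by $A^{\otimes t},B^{\otimes t}$, where $t$ is a constant with $(1+\gamma/6)^{-t}\le\delta$. This proves (b). The vector $\xi^{\otimes t}$ satisfies (a), and the column sums remain zero. ∎

### 5.2 From a Gap to Hardness

**Theorem 6.** *Fix a nontrivial loss $L$, an instance $I_0$, and $\varepsilon>0$. Given a CNF formula, one can construct in polynomial time an exact instance $I$ with $V(I)\le V(I_0)+\varepsilon$ such that:*

- *(a) if the formula is satisfiable, then $D(I)=V(I)$;*
- *(b) otherwise, $D(I)\ge D(I_0)-\varepsilon$.*

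**Proof.** Fix a positive rational $\eta\le\min(\varepsilon,1)/3$. By Lemma 3, we may replace $I_0$ with an exact instance $(\mu_i,y_i,\phi_i)$ whose two values differ from the original ones by at most $\eta$. It remains to prove the bounds for this instance with $2\eta$ in place of $\varepsilon$.

*Constants.* Let $\theta^*$ minimize the $AL$ risk of $I_0$, and let $p_i$ attain the minimum in $AL(\phi_i\theta^*,y_i)$. Both can be chosen rational. Choose a nonconstant row $L_{a^\circ}$ that is exposed at a rational $q^\circ$, and put
$$\omega=(\min_yq^\circ_y)\,(\max_yL_{a^\circ y}-\min_yL_{a^\circ y})\in(0,1].$$
Choose $r$ and $\delta$ so that
$$kl\,2^{-r}\le\eta\omega/2,\qquad k\,2^r\delta\le\eta\omega/4.\tag{5}$$

*Sampling from signs.* Let $Q$ be a common denominator of all entries of the $p_i$. Divide $\{0,\dots,Q2^r-1\}$ into consecutive intervals of lengths $Q2^rp_{ia}$, for $a\in[l]$. Number the sign vectors $\sigma\in\{\pm1\}^r$ by $\nu(\sigma)\in\{0,\dots,2^r-1\}$. For $\kappa\in\{0,\dots,Q-1\}$, let $a_i(\sigma,\kappa)$ be the index of the interval containing $Q\nu(\sigma)+\kappa$.

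For uniform $(\sigma,\kappa)$, this prediction has distribution exactly $p_i$. For fixed $\kappa$ and uniform $\sigma$, each of its probabilities differs from $p_{ia}$ by at most $2^{-r}$. Take the Fourier expansion
$$L^\top p_i-L_{a_i(\sigma,\kappa)}=\sum_{S\subseteq[r]}c_{i\kappa S}\prod_{t\in S}\sigma_t,\qquad c_{i\kappa S}\in[-1,1]^k .$$
The constant terms then satisfy
$$\mathbb E_\kappa\,c_{i\kappa\emptyset}=0,\qquad\|c_{i\kappa\emptyset}\|_1\le kl\,2^{-r}.\tag{6}$$

*Construction.* Take $A,B$ from Lemma 5, with $N$ and $N'$ rows. For nonempty $S\subseteq[r]$, let $A_S$ be the $r$-fold tensor product with $A$ in the positions of $S$ and the all-ones column of length $N$ elsewhere. Define $B_S$ in the same way from $B$ and $N'$.

The parameters of $I$ are unrestricted. They are $\theta$ and, for each nonempty $S$, a vector $\xi_S$ and a number $s_{Sb}$ for each row $b$ of $B_S$. Let $\tau$ be half the mean of the numbers $s_{Sb}$, which is a linear function of the parameters. There are three groups of examples.

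1. **Copies**, of total weight $1-2\eta$. They are indexed by $(i,\kappa,j)$ with $j\in[N]^r$, and have weight proportional to $\mu_i$. The label is $y_i$ and the potential is
$$\phi_i\theta+\tau\,c_{i\kappa\emptyset}+\sum_{S\ne\emptyset}(A_S\xi_S)_j\,c_{i\kappa S}.$$
2. **Scale examples**, of total weight $\eta$. Their labels have frequencies $q^\circ$, and their potential is $-\tau L_{a^\circ}$.
3. **Constraint examples**, sharing weight $\eta$ equally. They have label 1 and potentials $(s_{Sb}\pm(B_S\xi_S)_b)\,e_1$, for all $S$, $b$ and both signs.

Since $r$ and $\delta$ are constants, the construction has polynomial size.

*The randomized value.* Taking $\theta=\theta^*$ and all other parameters zero gives $V(I)\le V(I_0)+2\eta$, by (P2).

For any parameters, the potentials of the copies of example $i$ average to $\phi_i\theta$. This follows from (6) and the zero column sums of $A$. Apply (P3), using convexity for the first group and the inequality for the other two. We obtain
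$$V(I)\ge v:=(1-2\eta)V(I_0)+\eta\,L_{a^\circ}\cdot q^\circ+\eta\min_aL_{a1}.\tag{7}$$

*Satisfiable formulas.* Take $\xi$ from Lemma 5(a), and set
$$\theta=\theta^*,\qquad\xi_S=\xi^{\otimes|S|},\qquad s_{Sb}=1+|(B_S\xi_S)_b|.$$
Then $\|B_S\xi_S\|=1$, so $\tau=1$. The sign vector $u=A\xi$ sums to zero. Hence $\sigma(j)=(u_{j_1},\dots,u_{j_r})$ is uniform when $j$ is uniform.

Copy $(i,\kappa,j)$ has potential $\phi_i\theta^*+L^\top p_i-L_a$, where $a=a_i(\sigma(j),\kappa)$. Use this $a$ in the definition of $DL$ and average over $\kappa$ and $j$. The mean loss of these copies is at most
$$\max_z\,(\phi_i\theta^*+L^\top p_i)_z-(\phi_i\theta^*)_{y_i}=AL(\phi_i\theta^*,y_i).$$
In the second group, $DL(-L_{a^\circ},y)\le L_{a^\circ y}$. In the third, each potential is $se_1$ with $s\ge1$, so its loss is $\min_aL_{a1}$. Thus $D(I)\le v$, and (7) proves (a).

*Unsatisfiable formulas.* Fix any parameters. Let $\bar b$ be the mean of $\|B_S\xi_S\|$ over nonempty $S$, and put
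$$T=\omega|\tau|/2+\omega\bar b/4 .$$
By (P2), the mean loss of the second group is at least $\omega|\tau|$. The mean loss of the third is at least
$$\tfrac12\,\mathbb E_{S,b}\big(|(B_S\xi_S)_b|-s_{Sb}\big)_+\ \ge\ (\bar b/2-|\tau|)_+\ \ge\ \tfrac\omega2(\bar b/2-|\tau|).$$
Together these groups contribute at least $\eta T$.

By Lemma 5(b) and (4), $\|A_S\xi_S\|\le\delta\|B_S\xi_S\|$. By (5) and (6), the mean $\ell_1$ distance from the potential of a copy to $\phi_i\theta$ is therefore at most
$$kl\,2^{-r}|\tau|+k\,2^r\delta\,\bar b\le\eta T .$$
By (P1), the total $DL$ risk is at least
$$(1-2\eta)\big(D(I_0)-\eta T\big)+\eta T\ \ge\ D(I_0)-2\eta .$$
This proves (b). ∎

**Corollary 7.** *Fix $L$ and $1\le\rho'<\rho(L)$. Unless P = NP, no polynomial-time algorithm always finds a deterministic predictor with $W(h)\le\rho'D(I)$. This remains true under either of the following restrictions:*

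- *(a) $I$ is exact and satisfies $D(I)=V(I)$;*
- *(b) $I$ is exact and uses the multiclass representation.*

**Proof.** A trivial loss has $\rho(L)=1$, so $L$ is nontrivial. Choose $I_0$ and a rational $\varepsilon>0$ such that
$$D(I_0)-2\varepsilon>\rho'\big(V(I_0)+2\varepsilon\big).$$
Apply Theorem 6, followed in case (b) by Lemma 3 with $\eta=\varepsilon$. For a satisfiable formula, the algorithm returns $h$ with $W(h)<D(I_0)-2\varepsilon$ within its time bound. For an unsatisfiable formula, no such $h$ exists. Computing $W(h)$ by linear programming therefore decides satisfiability. ∎

The weights in these reductions have a common denominator of polynomial magnitude. Repeating examples thus gives the same result for unweighted training sets.

Theorems 4 and 6 also match at each level of loss. Let $\Gamma(v)=\sup\{D(I):V(I)\le v\}$. Algorithm 1 guarantees loss at most $\Gamma(v)$ whenever $V(I)\le v$. Guaranteeing loss below $\Gamma(v)-\varepsilon$ is NP-hard, even under the promise $D(I)=V(I)\le v+\varepsilon$.

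## 6. Optimal Factors for Specific Loss Metrics

### 6.1 Zero-One and Ordinal Classification

**Theorem 8.** *If $L$ is a metric on $[k]$ or the squared loss, then $\rho(L)=2$. For a metric, including the zero-one and absolute losses, maximizing the potential at any $AL$ risk minimizer attains this factor.*

**Proof.** For the lower bound, let $d=L_{yz}$ be the smallest off-diagonal entry. Take one example with label $y$ and feature column $e_y+e_z$. The adversary can then choose exactly the distributions on $\{y,z\}$. Mixing $y$ and $z$ equally gives $V\le d/2$. Every prediction differs from at least one of these labels, so $D\ge d$.

Let $L$ be a metric, let $a$ maximize $f$, and let $p$ attain the minimum in $AL(f,y)$. For every $z$, the triangle inequality gives
$$L_{az}+f_a+f_z\le(L^\top p+f)_a+(L^\top p+f)_z\le2\,AL(f,y)+2f_y .$$
Since $f_a\ge f_y$, we get $\max_z(L_{az}+f_z)-f_y\le2\,AL(f,y)$. By (1), $W(h)\le2V(I)$.

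For the squared loss, let $a$ be an integer nearest to the mean of $p_i$. The piecewise linear interpolation of $a'\mapsto L_{a'z}$ is convex and nonnegative, and its value at that mean gives weight at least $\frac12$ to $L_{az}$. Jensen's inequality yields $L_{az}\le2(L^\top p_i)_z$ for all $z$. Hence $W(h)\le2W(p)$. ∎

The lower bound is not confined to large errors. Under the zero-one loss, give the example above weight $2v$. Give the remaining weight to an example with label $y$ and its own feature $e_y$, which fixes its label. Theorem 6 then separates $D(I)=V(I)\le v+\varepsilon$ from $D(I)\ge2v-\varepsilon$, for any rational $v\in(0,\frac12]$.

### 6.2 Classification with Abstention

Here a wrong label costs 1 and abstaining costs a rational $\alpha\in(0,\frac12]$. Let $t(f)$ be the difference between the two largest potentials, truncated at 1. Fathony et al. (2018, Section 4.3) prove that the minimum in $AL$ is attained by predicting a potential maximizer with probability $t(f)$ and abstaining otherwise.

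The *threshold rule at $\vartheta$* predicts that label if $t(f)\ge\vartheta$ and abstains otherwise. Their non-probabilistic scheme is the threshold rule at $\frac12$.

**Theorem 9.** *Let $\beta=1-\alpha$ and $J=\lfloor1/\alpha\rfloor$. For every $k\ge2$, the abstention loss has*
$$\rho(L)=R:=\frac1{1-J\alpha\beta^J}.$$
*At any $AL$ risk minimizer, the best of the threshold rules at $\beta,\beta^2,\dots,\beta^{J+1}$ attains this factor.*

**Proof.** Put
$$g(s)=\min\{(1-s)_+,\alpha\}=(1-s)_+-(\beta-s)_+ .$$

*Upper bound.* Let $t_i$ be the value of $t(f)$ at example $i$. The minimax predictor's loss vector $\ell_i$ equals $\alpha(1-t_i)$ at its chosen label and $\alpha(1-t_i)+t_i$ elsewhere. Therefore
$$w:=V(I)-\sum_i\mu_i\,\alpha(1-t_i)\ge0 .$$
For $\lambda\ge1$, let $h^\lambda$ be the threshold rule at $\beta/\lambda$. Inequality (2) becomes
$$W(h^\lambda)\le\lambda w+\sum_i\mu_i\,g(\lambda t_i).\tag{8}$$

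Choose $\lambda=\beta^{-j}$ with probability $R\alpha\beta^j$ for $0\le j<J$, and with probability $R(1-J\alpha)\beta^J$ for $j=J$. These probabilities sum to one, and $\mathbb E\lambda=R$. We claim that
$$\mathbb E\,g(\lambda t)\le R\alpha(1-t)\qquad\text{for }0\le t\le1.\tag{9}$$

Both sides are linear between consecutive powers of $\beta$. At $t=\beta^b$ with $0\le b\le J$, the left side is $\alpha\Pr(j<b)=R\alpha(1-\beta^b)$, so equality holds. For $t\le\beta^{J+1}$, the left side is $\alpha$. Since $\beta\le J\alpha$, we also have $1-t\ge1-J\alpha\beta^J=1/R$ in this range. This proves (9). Averaging (8) now gives $\mathbb E\,W(h^\lambda)\le R\,V(I)$.

*Lower bound.* For $s\ge0$,
$$AL(se_1,1)=\alpha(1-s)_+,\qquad DL(se_1,1)=g(s),\tag{10}$$
and changing the label to 2 adds $s$ to each loss. Use one parameter $\lambda\ge0$ and the following examples.

| Potential | Label | Weight |
|---|---|---|
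| $\lambda\beta^{J-j}e_1$, for $0\le j<J$ | 1 | $\alpha\beta^j$ |
| $\lambda e_1$ | 1 | $\beta^{J+1}$ |
| $\lambda e_1$ | 2 | $\alpha\beta^J$ |

At $\lambda=1$, the $AL$ risk is $\alpha(1-J\alpha\beta^J)=\alpha/R$. For the $DL$ risk, the terms
$$\beta^jg(\lambda\beta^{J-j})=(\beta^j-\lambda\beta^J)_+-(\beta^{j+1}-\lambda\beta^J)_+$$
telescope. The risk therefore equals
$$\alpha(1-\lambda\beta^J)_++\alpha\lambda\beta^J+\beta^J\big[g(\lambda)-\alpha(1-\lambda)_+\big].$$
The first two terms sum to at least $\alpha$, and the bracket is nonnegative. Thus $D\ge\alpha\ge RV$. ∎

At $\alpha=\frac12$, only $\lambda=1$ and $\lambda=2$ have positive probability. The better of the thresholds $\frac12$ and $\frac14$ therefore achieves the factor $4/3$, and any improvement is NP-hard. The threshold has to depend on the data, as the next result shows.

**Proposition 10.** *For every fixed rational $\vartheta\in(0,1)$, the threshold rule at $\vartheta$ has approximation factor at least $2-\alpha$.*

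**Proof.** Fix a small rational $\eta>0$. Use one unrestricted parameter $\lambda$ and three groups of examples, all with label 1 or 2.

| Potential | Weight | Fraction with label 2 |
|---|---|---|
| $\lambda\vartheta e_1$ | $(1-\eta)\alpha$ | $\alpha$ |
| $\lambda(1-\eta)\vartheta e_1$ | $(1-\eta)\beta$ | $\alpha$ |
| $\lambda e_1$ | $\eta$ | $\alpha/2$ |

By (10), the $AL$ risks of the first two groups are constant near $\lambda=1$, and the third has a strict local minimum there. By convexity, $\lambda=1$ is the unique minimizer. The rule predicts label 1 on the first group and abstains on the second.

The adversary can remove all mass of label 2 from the second group and add mass $(1-\eta)^2\alpha\beta$ of label 2 to the first. This preserves the moment exactly. As $\eta\to0$, the rule's loss tends to $\alpha+\alpha\beta=\alpha(2-\alpha)$. Always abstaining shows that $D\le\alpha$. ∎

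### 6.3 General Multiclass Loss

**Theorem 11.** *The following statements hold.*

- *(a) The supremum of $\rho(L)$ over $k\times k$ losses with zero diagonal and positive off-diagonal entries is $k$.*
- *(b) $\rho(L)=1$ if and only if $L$ is trivial.*

**Proof.** (a) The upper bound was shown in Section 2.2. Let $L_{aa}=0$, let $L_{a,a+1}=1$ with indices modulo $k$, and let all other entries equal a small $\eta>0$. With one example and a zero feature, $D=1$. The uniform predictor gives $V\le1/k+\eta$.

(b) A dominant row is always optimal, so suppose that $L$ is nontrivial. On a segment joining rational points that expose two different rows, there is a rational $q^0$ with full support and two distinct optimal rows $L_a,L_b$. Their difference is nonzero and orthogonal to $q^0$, so it is not constant. Choose a rational $d^0\perp\mathbf 1$ with $L_a\cdot d^0\ne L_b\cdot d^0$. Choose a rational $s$ strictly between these two numbers and different from $L_{a'}\cdot d^0$ for every $a'$.

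Next, take a nonconstant row $L_c$ exposed at a rational $q^1$, and a rational $d^1\perp\mathbf 1$ with $L_c\cdot d^1=1$. Use two equally weighted inputs with label frequencies $q^0$ and $q^1$. Let the features of an exact instance span the orthogonal complement of $(d^0,-sd^1)$. The adversary is then confined to the line
$$(q^0+td^0,\ q^1-tsd^1),$$
and small values of $t$ of either sign are feasible.

Let $v$ be the Bayes loss at $t=0$. A suitable mixture of $a$ and $b$ at the first input, with $c$ at the second, has loss $v$ along the whole line. Hence $V\le v$. A deterministic pair either loses more than $v$ at $t=0$, or uses $c$ at the second input and has nonzero slope in $t$. In both cases its worst-case loss exceeds $v$. Thus $D>V$. ∎

By Corollary 7, deterministic adversarial prediction has no polynomial-time approximation scheme for any nontrivial loss, unless P = NP.

## 7. Conclusions

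Assuming P ≠ NP, the best polynomial-time approximation factor for deterministic adversarial prediction is $\rho(L)$ for every loss matrix. Minimizing the adversarial surrogate and then tuning one scalar attains it. The potential-based rule of Fathony et al. (2018) is already optimal for every loss that is a distance. Their abstention rule can be improved, and at $\alpha=\frac12$ one additional threshold gives the entire improvement available.

These results concern the minimax objective on the given inputs, and the hard instances use a number of features that grows with the sample. They do not rule out better factors for restricted feature families.
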